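# Optimal Defects between Restorations: Polynomial Updates for Orthogonal Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted orthogonal finetuning multiplies a pretrained weight by $I+S$, with $S$ skew-symmetric, and returns to the orthogonal group whenever $\|S\|_2$ reaches a tolerance $\tau$. Zhao et al. (2026) proved that the orthogonality defect between two restorations equals $\|S\|_2^2$. We determine how far this defect can be lowered. For every degree $n$ and every $\tau\le1$, we find the exact minimum of the worst-case defect over all polynomial maps that agree with $I+S$ to first order. The minimum lies between $2$ and $4$ times $(\tau\sin\frac{\pi}{4n})^{2n}$, and restorations remain exact. This gives the best possible update with at most three matrix products. Three products keep the defect below $3\times10^{-16}$ on the whole ball $\|S\|_2\le1$. For large blocks and a fixed tolerance, we show that defect $\varepsilon$ takes $\log_2\log(1/\varepsilon)-(1+o(1))\log_2\log\log(1/\varepsilon)$ products. This is fewer, by an unbounded amount, than any truncated Cayley–Neumann series needs, however it is evaluated.

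## 1 Introduction

Orthogonal finetuning adapts a pretrained weight $W$ to $WR$ with $R$ orthogonal, and so leaves the singular values and row angles of $W$ unchanged (Qiu et al., 2023). To train with matrix multiplications alone, recent methods replace $R$ by a polynomial in a skew-symmetric parameter $S$. The resulting transform $A$ has a nonzero *orthogonality defect* $\delta(A)=\|A^\top A-I\|_2$.

OFTv2 uses a truncated Cayley–Neumann series (Qiu et al., 2025). RTOFT uses $I+S$ and takes a polar factor when the *drift* $\|S\|_2$ reaches $\tau$ (Zhao et al., 2026). Its main theorem states that every restoration yields an exact rotation and that the defect in between equals $\|S\|_2^2$. A small defect therefore forces a small tolerance. Some defect is unavoidable, because no retraction onto the orthogonal group is polynomial (Ablin & Peyré, 2022). We ask *how small the defect can be at a given tolerance and a given cost*.

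We keep the restoration schedule of RTOFT and use the update $W\,p(S)$, where $p$ is a spectral factor of a shifted Chebyshev polynomial. In degree $n$, every forward pass then satisfies
$$
\delta(A)\le\varepsilon_n(\tau)\le4\Big(\tau\sin\frac{\pi}{4n}\Big)^{2n},
$$
where $\varepsilon_1(\tau)=\tau^2$ is the bound of RTOFT.

Our contributions are the following.

- **The optimal defect in every degree.** The value $\varepsilon_n(\tau)$ is the exact minimum over all matrix-valued polynomial maps of degree $n$, including those that are not matrix functions of $S$ (Theorems 1 and 2).
- **Optimal updates with few products.** We obtain the exact minimum with up to three matrix products. For every $m\ge2$, we show that a defect of order $2^m+2$ takes exactly $m$ products, where OFTv2 uses $2^{m-1}$ (Theorem 4).
- **Faster than squaring.** At a fixed tolerance and for large blocks, the best defect with $m$ products is $\exp(-2^m m^{1-o(1)})$. Squaring the defect with every product would give only $\exp(-\Theta(2^m))$ (Theorem 5).

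All results are in exact arithmetic. We make no claim about training time or task accuracy.

## 2 Preliminaries

Let $\mathrm{Skew}(d)$ be the space of real skew-symmetric $d\times d$ matrices and $\mathcal{SO}(d)$ the group of rotations. We write $\mathrm{sym}(Z)=(Z+Z^\top)/2$ and $\mathrm{skew}(Z)=(Z-Z^\top)/2$. The orthogonal polar factor of $Z$ is $\mathrm{polar}(Z)$.

The parameter $S$ ranges over a *support*, which is a nonzero linear subspace $\mathcal S\subseteq\mathrm{Skew}(d)$. A *chart* is a map $P:\mathcal S\to\mathbb R^{d\times d}$ whose entries are polynomials in the entries of $S$ and which satisfies $P(S)=I+S+O(\|S\|_2^2)$. Its degree is the largest total degree of an entry. Its worst-case defect is
$$
\Delta(P,\tau)=\max\{\delta(P(S)):S\in\mathcal S,\ \|S\|_2\le\tau\}.
$$

A chart on $\mathrm{Skew}(b)$, $b\ge2$, *uses $m$ products* if it is computed by $m$ multiplications of $b\times b$ matrices. Each factor, and the output, may be any fixed affine function of the entries of $S$ and of the earlier products. Such a chart has degree at most $2^m$. We denote by $\delta_m^*(\tau)$ the infimum of $\Delta(P,\tau)$ over these charts.

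Our constructions need only linear combinations, transposes, and copies of submatrices, which take $O(b^2)$ operations per product. For a block-diagonal $S$ with block size $b$, the chart is applied to each block. The model excludes divisions and square roots of computed quantities, which exact retractions use.

## 3 Polynomial Updates with Restoration

### 3.1 Restoration

Training starts with $W_0=W^{\rm pre}$, $R_0=I$, and $S=0$. After the $j$-th restoration, a forward pass uses $W_jP(S)$. A restoration sets
$$
W_{j+1}=W_j\,\mathrm{polar}(P(S)),\qquad R_{j+1}=R_j\,\mathrm{polar}(P(S)),\qquad S\leftarrow0.
$$
The *drift trigger* restores after every update that leaves $\|S\|_2\ge\tau$. A last restoration ends training. With $P(S)=I+S$, this is RTOFT.

We call a real polynomial $p$ *admissible* if $p(0)=p'(0)=1$ and all its zeros have negative real part. It defines the chart $P(S)=p(S)$. By Horner's rule, applying this chart to a vector takes $\deg p$ multiplications by $S$.

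### 3.2 Butterworth Update

Let $\sigma=\sin\frac\pi{2n}$ and $\omega_k=e^{i\pi(n+1-2k)/(2n)}$ for $1\le k\le n$. The scaled filter polynomial of Butterworth (1930) is
$$
B_n(z)=\prod_{k=1}^n(1+\sigma\omega_kz).
$$
The $\omega_k$ have positive real part, are closed under conjugation, and sum to $1/\sigma$. Hence $B_n$ is admissible. Their squares are the $n$-th roots of $(-1)^{n+1}$, so
$$
|B_n(it)|^2=1+(\sigma t)^{2n}.\tag{1}
$$
For example, $B_1=1+z$ and $B_2=1+z+z^2/2$.

### 3.3 Chebyshev Update

When the tolerance is known, the defect can be spread evenly over $[0,\tau]$. Let $T_n$ be the Chebyshev polynomial of the first kind, and put
$$
c=\cos\frac\pi{2n},\qquad G(y)=T_n\big((1+c)y-c\big).
$$
Then $G(0)=0$, $|G|\le1$ on $[0,1]$, and $G\ge1$ on $[1,\infty)$. For $0<\varepsilon<1$, the polynomial $1+\varepsilon G$ has no zero in $[0,\infty)$. It therefore factors uniquely as
$$
1+\varepsilon G(y)=\prod_{k=1}^n(1+a_k^2y),\qquad \operatorname{Re}a_k>0,
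$$
and the $a_k$ are closed under conjugation. Put $\tau_n(\varepsilon)=\sum_ka_k$.

For $n\ge2$ and $0<\tau\le1$, let $\varepsilon_n(\tau)$ be the smallest solution of $\tau_n(\varepsilon)=\tau$. It exists by Lemma 10. With the corresponding $a_k$, define
$$
C_{n,\tau}(z)=\prod_{k=1}^n(1+a_kz/\tau).
$$
This polynomial is admissible, and
$$
|C_{n,\tau}(it)|^2=1+\varepsilon_n(\tau)\,G(t^2/\tau^2).\tag{2}
$$
For $n=1$ we set $C_{1,\tau}=1+z$ and $\varepsilon_1(\tau)=\tau^2$, so that (2) still holds. Equation (5) gives the $a_k$ in closed form. The coefficients thus come from one scalar equation, solved before training.

## 4 Bounds on the Orthogonality Defect

Proofs are deferred to Appendix A.

**Theorem 1 (Orthogonality at and between restorations).** *Let $n\ge1$ and $0<\tau\le1$, and train with $p=B_n$ or $p=C_{n,\tau}$. Every restoration gives $W_j=W^{\rm pre}R_j$ with $R_j\in\mathcal{SO}(d)$. Between restorations, the transform $A=R_j\,p(S)$ satisfies*
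$$
\begin{aligned}
\delta(A)&=\Big(\|S\|_2\sin\frac\pi{2n}\Big)^{2n}&&\text{if }p=B_n,\\
\delta(A)&\le\varepsilon_n(\tau)&&\text{if }p=C_{n,\tau}\text{ and }\|S\|_2\le\tau.
\end{aligned}
$$
*Moreover,*
$$
2\Big(\tau\sin\frac\pi{4n}\Big)^{2n}\le\varepsilon_n(\tau)\le4\Big(\tau\sin\frac\pi{4n}\Big)^{2n}.\tag{3}
$$

The case $n=1$ is Theorem 1 of Zhao et al. (2026). The smaller defect for $n\ge2$ does not come from a smaller rotation. On an invariant plane of $S$ with eigenvalues $\pm i\theta$, the polar factor of $I+S$ rotates by $\arctan\theta$, and that of $p(S)$ rotates at least as far (Lemma 8).

Neither bound can be improved within its degree.

**Theorem 2 (Optimality among all charts).** *On every support, every chart $P$ of degree at most $n$ satisfies*
$$
\Delta(P,\tau)\ge\varepsilon_n(\tau)\quad\text{for }0<\tau\le1,
\qquad
\liminf_{\tau\to0}\frac{\Delta(P,\tau)}{\tau^{2n}}\ge\Big(\sin\frac\pi{2n}\Big)^{2n}.
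$$

Thus $C_{n,\tau}$ is optimal at a prescribed tolerance, and $B_n$ is the optimal fixed chart as the drift tends to zero.

**Corollary 3 (Defect under the drift trigger).** *With the update $C_{n,\tau}$ and the drift trigger at $\tau\le1$, every forward pass has defect at most $\varepsilon_n(\tau)$, for any sequence of optimizer updates. A defect budget $\varepsilon$ is met by*
$$
\tau=\min\Big\{1,\ \frac{(\varepsilon/4)^{1/(2n)}}{\sin(\pi/(4n))}\Big\}.
$$
*If the spectral norms of the updates of $S$ sum to $L$, the trigger fires at most $L/\tau$ times.*

The tangent update needs $\tau\le\sqrt\varepsilon$ for the same budget. Its bound $L\varepsilon^{-1/2}$ on the number of restorations therefore becomes $O(L+L\varepsilon^{-1/(2n)}/n)$.

## 5 Bounds on the Number of Matrix Products

**Theorem 4 (Exact product counts).** *Let $b\ge2$.*

*(i) For $0\le m\le3$ and $0<\tau\le1$, we have $\delta_m^*(\tau)=\varepsilon_{2^m}(\tau)$.*

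*(ii) For every $m\ge2$, some chart with $m$ products satisfies $\delta(P(S))=(\|S\|_2/2)^{2^m+2}$ for all $S$. No chart with fewer products has defect $o(\|S\|_2^{2^m})$.*

**Table 1.** Worst-case defect on $\|S\|_2\le\tau$, evaluated from the closed forms. The third column is the best of RTOFT and the OFTv2 truncations with at most $m$ products, using the formulas of Zhao et al. (2026) with $Q=S/2$. The last column is the upper bound in (3).

| $\tau$ | Products $m$ | RTOFT or OFTv2 | $B_{2^m}$ | $C_{2^m,\tau}$ (optimal) |
|---|---|---|---|---|
| 0.1 | 1 | $10^{-2}$ | $2.5\times10^{-5}$ | $\le8.6\times10^{-6}$ |
| 0.1 | 2 | $1.6\times10^{-8}$ | $4.6\times10^{-12}$ | $\le8.4\times10^{-14}$ |
| 0.1 | 3 | $1.6\times10^{-8}$ | $4.4\times10^{-28}$ | $\le3.0\times10^{-32}$ |
| 1 | 1 | $1$ | $2.5\times10^{-1}$ | $\le8.6\times10^{-2}$ |
| 1 | 2 | $1.6\times10^{-2}$ | $4.6\times10^{-4}$ | $\le8.4\times10^{-6}$ |
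| 1 | 3 | $1.6\times10^{-2}$ | $4.4\times10^{-12}$ | $\le3.0\times10^{-16}$ |

The order of the defect can at most double with each product. At a fixed tolerance, however, the defect itself can fall faster than by repeated squaring.

**Theorem 5 (Product complexity of orthogonality).** *There are absolute constants $b_0,m_0,c_0>0$ such that, for $b\ge b_0$, $m\ge m_0$, and $0<\tau\le1$,*
$$
c_0\,2^m\Big(\frac m{\log_2m}+\log_2\frac1\tau\Big)\le\log_2\frac1{\delta_m^*(\tau)}\le2^{m+1}\Big(m+1+\log_2\frac1\tau\Big).
$$
*For fixed $\tau$ and $\Lambda=\log_2(1/\varepsilon)\to\infty$, the least number of products that achieves defect $\varepsilon$ is therefore*
$$
\log_2\Lambda-\log_2\log_2\Lambda+O(\log\log\log\Lambda),
$$
*uniformly in $b\ge b_0$.*

For comparison, a Cayley–Neumann truncation of degree $\mu$ has worst-case defect at least $(\tau/2)^{2\mu}$, by the defect formulas of Zhao et al. (2026). Since $\mu\le2^m$, it needs $\log_2\Lambda-O(1)$ products under any evaluation scheme.

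The constants in Theorem 5 are large, because its proof packs many small products into one. If a few products may run side by side, the construction has small constants and works in every dimension. A *round* is a batch of products whose factors are linear combinations of $1$, the variable, and the results of earlier rounds.

**Proposition 6 (Five products per round).** *Let $D\ge5$ and $r=\lfloor(D-2)/\lceil\log_2D\rceil\rfloor$. There is a real polynomial $p$, computed in $D$ rounds of at most five products each, such that $p(0)=p'(0)=1$, $|p(it)|\ge1$ for real $t$, and*
$$
\delta(p(S))\le\big(2^{-r}\|S\|_2\big)^{2^{D-2}}\qquad\text{for all skew-symmetric }S\text{ with }\|S\|_2\le1.
$$

All charts constructed in this section have positive determinant at every $S$. Their restorations are therefore exact rotations, as in Theorem 1.

## 6 Related Work

Polynomial substitutes for orthogonal maps have been studied from three directions.

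The first is optimization on the orthogonal group. The restoration scheme and the bound $L/\tau$ are due to Zhao et al. (2026). POGO follows a tangent step by one Newton–Schulz correction (Javaloy & Vergari, 2026). Gawlik & Leok (2018) choose polynomials whose polar factors approximate the exponential. Theorem 2 is a sharp quantitative form of the observation of Ablin & Peyré (2022) that polynomial retractions do not exist.

The second concerns scalar polynomials of nearly constant modulus. Spectral factors of Butterworth and Chebyshev type are classical in filter design, and identity (1) is not new. Jaklič et al. (2013) study the planar solutions of $x^2+y^2=1+t^{2n}$ and single out a best one. The polynomials $B_3$, $B_4$, and $B_5$ occur among the Runge–Kutta methods of Liu & Brio (2024). Uniform approximants of circular arcs are constructed by Jaklič & Kozak (2018). Vavpetič (2020) proves optimality of a Chebyshev error curve up to degree four under endpoint interpolation. Theorem 2 uses tangency at the identity instead, and it covers every degree and every matrix-valued competitor. Its proof adapts the zero-counting method behind the inequalities of Bernstein and Markov.

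The third concerns product counts. Sastre (2018) evaluates polynomials of degree eight with three products. Sao (2026) evaluates $k$ terms of a general Neumann series exactly with about $1.58\log_2k$ products. Proposition 6 combines scaling and squaring (Moler & Van Loan, 2003) with a sharpening polynomial of the kind used by Kaiser & Hamming (1977). The packing in Theorem 5 uses progression-free sets, an idea of Ruzsa & Szemerédi (1978) that Coppersmith & Winograd (1990) also applied to matrix multiplication.

## 7 Conclusion

The defect $\|S\|_2^2$ of the tangent update is the first member of a sequence of optimal bounds. With no matrix product, $I+S$ is the only chart, so a smaller defect has a cost. We have determined the optimal defect exactly in terms of the degree, and exactly for up to three products. For large blocks, we have determined the first two terms of the optimal product count. The two sides of Theorem 5 still differ by a factor of order $\log m$, and we do not know which is closer to the truth.

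## A Proofs

Throughout, $s=\sin\frac\pi{4n}$, so that $\sigma=2s\cos\frac\pi{4n}$.

### A.1 Spectral Properties of $p(S)$

**Lemma 7.** *Let $p$ be a real polynomial with $p(0)=1$ and no imaginary zero, and let $S\in\mathrm{Skew}(d)$. Then $\delta(p(S))=\max\big||p(i\theta)|^2-1\big|$ over the eigenvalues $i\theta$ of $S$. Moreover, $\det p(S)>0$, and $\mathrm{polar}(p(S))$ has the eigenvalues $p(i\theta)/|p(i\theta)|$.*

*Proof.* The matrix $S$ is unitarily diagonalizable, and $p(S)^\top=p(-S)$. Hence $p(S)^\top p(S)$ has the eigenvalues $|p(i\theta)|^2$, which gives the first and last claims. Each pair of nonzero eigenvalues $\pm i\theta$ contributes $|p(i\theta)|^2>0$ to the determinant, and each zero eigenvalue contributes $1$. ∎

For an admissible $p$ of degree $n$, write
$$
p(it)=u(t)+iw(t)=|p(it)|e^{i\varphi(t)},
$$
where $u$ is even, $w$ is odd, and $\varphi$ is continuous with $\varphi(0)=0$. Each linear factor of $p$ has a strictly increasing argument along the imaginary axis, with total increase $\pi$. Hence $\varphi$ is odd and increases strictly to $n\pi/2$. Define $t_j$ by $\varphi(t_j)=j\pi/2$ for $1\le j<n$. If $n=1$, put $t_1=\infty$.

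**Lemma 8.** *We have $\varphi(t)\ge\arctan t$ for $t\ge0$. If $n\ge2$ and $\alpha$ is the coefficient of $z^2$ in $p$, then $t_1^{-2}\le\alpha$.*

*Proof.* The polynomial $u$ vanishes at $\pm t_j$ for odd $j$. The polynomial $w$ vanishes at $0$ and at $\pm t_j$ for even $j$. Their degrees allow no other zeros, so
$$
u(t)=\prod_{j\text{ odd}}(1-t^2/t_j^2),\qquad w(t)=t\prod_{j\text{ even}}(1-t^2/t_j^2).
$$
For $0\le t<t_1$, all factors in the two products lie in $(0,1]$, and the factor with even index $j$ is at least the one with index $j-1$. Hence $\tan\varphi=w/u\ge t$. For $t\ge t_1$ we have $\varphi\ge\pi/2$. Finally, comparing coefficients of $t^2$ in $u$ gives $\alpha=\sum_{j\text{ odd}}t_j^{-2}$. ∎

### A.2 A Comparison Principle

**Lemma 9.** *Let $p$ be admissible of degree $n$ with $t_1\ge1$. Let $f$ be an odd real polynomial of degree at most $n$ with $f'(0)=1$. Then there is no $\gamma<1$ such that $f(t)^2\le\gamma|p(it)|^2$ for all $t\ge1$.*

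*Proof.* Suppose that such a $\gamma$ exists, and let $N=\lceil n/2\rceil$. We have $w(t_{2j-1})=(-1)^{j-1}|p(it_{2j-1})|$. Hence $w-f$ has the strict sign $(-1)^{j-1}$ at $t_{2j-1}$.

For even $n$ there are $N$ such points. For odd $n$ there are $N-1$, but $w(t)/|p(it)|\to(-1)^{N-1}$, so any sufficiently large $t$ serves as the $N$-th.

Thus $w-f$ is a nonzero odd polynomial with at least $N-1$ positive zeros and as many negative ones. It also has a zero of order at least three at $0$, since $w'(0)=f'(0)=1$. This gives $2N+1>n$ zeros, a contradiction. ∎

The lemma applies to $B_n$. For $n\ge2$, the coefficient of $t^2$ in $|B_n(it)|^2$ is $1-2\alpha=0$, so $t_1\ge\sqrt2$ by Lemma 8.

### A.3 Size of the Optimal Defect

**Lemma 10.** *For $n\ge1$ and $0<\tau\le1$, the number $\varepsilon_n(\tau)$ exists and satisfies (3). The polynomial $C_{n,\tau}$ has $t_1>1$.*

*Proof.* The case $n=1$ is immediate, so let $n\ge2$.

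*A formula for $\tau_n$.* Write $\varepsilon=2\lambda^{2n}/(1+\lambda^{4n})$ with $0<\lambda<1$, which is an increasing change of variable. We claim that
$$
\Big|\frac{s\,\tau_n(\varepsilon)}\lambda-1\Big|\le\frac{\lambda^2}{1-\lambda^2}.\tag{4}
$$
Put $\xi_k=\lambda^2\omega_k^2$ and $x_k=-(\xi_k+\xi_k^{-1})/2$. The $x_k$ are distinct, and
$$
T_n(x_k)=(-1)^n\,\frac{\xi_k^n+\xi_k^{-n}}2=-\frac1\varepsilon .
$$
The zeros of $1+\varepsilon G$ are therefore $(x_k+c)/(1+c)$, and they equal $-a_k^{-2}$. This gives
$$
a_k=2\cos\frac\pi{4n}\;\lambda\omega_k\,(1-2c\xi_k+\xi_k^2)^{-1/2},\tag{5}
$$
with the branch that is analytic in the unit disc and equals $1$ at $0$. The sign in (5) is correct. Its right side is continuous in $\lambda$ and has positive real part for small $\lambda$. It is never imaginary, because $1+\varepsilon G$ has no positive zero.

The Legendre polynomials $P_j$ satisfy $(1-2c\xi+\xi^2)^{-1/2}=\sum_{j\ge0}P_j(c)\xi^j$ for $|\xi|<1$, with $P_0=1$ and $|P_j(c)|\le1$. A geometric sum gives
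$$
\sum_{k=1}^n\omega_k^{2j+1}=\frac{(-1)^j}{\sin\frac{(2j+1)\pi}{2n}},
$$
whose modulus is at most $1/\sigma$. When (5) is summed over $k$, the term $j=0$ is $\lambda/s$, and the $j$-th term has modulus at most $\lambda^{2j+1}/s$. This proves (4).

By (4) and (5), $\tau_n$ is continuous and tends to zero with $\varepsilon$. For existence and the upper bound in (3), it thus suffices to find $\varepsilon\le4(s\tau)^{2n}$ with $\tau_n(\varepsilon)\ge\tau$.

*Upper bound for $n\ge3$.* Take $\lambda=2^{1/(2n)}s\tau$. Then $\lambda^2\le2^{1/3}\pi^2/(16n^2)<0.78/n^2$, so
$$
\frac{\lambda^2}{1-\lambda^2}<\frac{0.3}n<1-2^{-1/(2n)}.
$$
The last inequality follows from $1-e^{-x}\ge x-x^2/2$ at $x=(\ln2)/(2n)$. Now (4) gives $\tau_n(\varepsilon)\ge\tau$, and $\varepsilon\le2\lambda^{2n}=4(s\tau)^{2n}$.

*Upper bound for $n=2$.* Here $G(y)=(3+2\sqrt2)\,y(y-\kappa)$ with $\kappa=2(\sqrt2-1)$. Let $a=1/(1+\sqrt{1-\kappa\tau^2})$. Then $2a-1=\kappa\tau^2a^2$ and $a^2\le1/2$. The admissible polynomial $1+z+az^2$ has squared modulus $1+\varepsilon G(t^2/\tau^2)$ at $it$, where
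$$
\varepsilon=(3-2\sqrt2)a^2\tau^4\le\tfrac12(3-2\sqrt2)\tau^4=4(s\tau)^4.
$$
Uniqueness of the factorization gives $\tau_2(\varepsilon)=\tau$.

*Position of $t_1$.* We have $|G'(0)|=n(1+c)/\sigma\le n/s$. Let $\alpha$ be the coefficient of $z^2$ in $C_{n,\tau}$. Comparing coefficients of $t^2$ in (2) and using $4ns\le\pi$ gives
$$
|1-2\alpha|=\frac{\varepsilon_n(\tau)|G'(0)|}{\tau^2}\le4ns^{2n-1}\le\pi s^{2n-2}<1.
$$
Hence $\alpha<1$, and $t_1>1$ by Lemma 8.

*Lower bound.* The zeros of $G$ lie in $[0,1]$, and its leading coefficient is $2^{n-1}(1+c)^n=\frac12(\sigma/s)^{2n}$. Let $f(t)=\operatorname{Im}C_{n,\tau}(it)$. For $t\ge1$, equation (2) gives
$$
f(t)^2\le1+\frac{\varepsilon_n(\tau)}{2(s\tau)^{2n}}\,(\sigma t)^{2n}.
$$
Suppose that the fraction is less than one. The ratio of the right side to $1+(\sigma t)^{2n}$ is then decreasing and is below one at $t=1$. This contradicts Lemma 9 for $B_n$. ∎

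### A.4 Proofs of Theorem 1 and Corollary 3

By Lemma 7, every polar factor lies in $\mathcal{SO}(d)$. Induction gives $W_j=W^{\rm pre}R_j$ with $R_j\in\mathcal{SO}(d)$. Since $R_j$ is orthogonal, $\delta(A)=\delta(p(S))$. The two defect formulas follow from Lemma 7, equations (1) and (2), and $\|S\|_2=\max|\theta|$. Lemma 10 gives (3). ∎

Under the trigger, each forward pass has $\|S\|_2<\tau$, so Theorem 1 applies. The stated tolerance makes the upper bound in (3) at most $\varepsilon$. Before each triggered restoration, $S$ moves from $0$ to norm at least $\tau$. By the triangle inequality, this uses at least $\tau$ of the total $L$. ∎

### A.5 Proof of Theorem 2

Choose $S_0\in\mathcal S$ with $\|S_0\|_2=1$ and a unit vector $x$ with $\|S_0x\|_2=1$. Let $v(t)=P(tS_0)x$, and define $f$ and $h$ by
$$
f(t)=\tfrac12\langle S_0x,\ v(t)-v(-t)\rangle,\qquad
1+h(t^2)=\tfrac12\big(\|v(t)\|_2^2+\|v(-t)\|_2^2\big).
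$$
Both are polynomials of degree at most $n$. The polynomial $f$ is odd with $f'(0)=1$, and $h(0)=0$. The Cauchy–Schwarz inequality and the definition of the defect give
$$
f(t)^2\le1+h(t^2)\quad(t\in\mathbb R),\qquad |h(\tau^2y)|\le\Delta(P,\tau)\quad(0\le y\le1).\tag{6}
$$

For the first claim, let $y_j=(c+\cos(j\pi/n))/(1+c)$ for $0\le j<n$, and let $y_n=0$. Then $1=y_0>\dots>y_n$, and $G(y_j)=(-1)^j$ for $j<n$. The Lagrange basis polynomials $\psi_j$ of these nodes satisfy $(-1)^j\psi_j(y)\ge0$ for $y\ge1$. Since $h(0)=G(0)=0$, we obtain for $y\ge1$
$$
h(\tau^2y)=\sum_{j<n}h(\tau^2y_j)\psi_j(y)\le\Delta(P,\tau)\sum_{j<n}(-1)^j\psi_j(y)=\Delta(P,\tau)\,G(y).
$$
Suppose that $\Delta(P,\tau)<\varepsilon_n(\tau)$. For $t\ge1$ we have $G(t^2/\tau^2)\ge1$, so
$$
\frac{f(t)^2}{|C_{n,\tau}(it)|^2}\le\frac{1+\Delta(P,\tau)G(t^2/\tau^2)}{1+\varepsilon_n(\tau)G(t^2/\tau^2)}\le\frac{1+\Delta(P,\tau)}{1+\varepsilon_n(\tau)}<1.
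$$
This contradicts Lemma 9, which applies to $C_{n,\tau}$ by Lemma 10.

For the second claim, suppose that the lower limit equals $g<\sigma^{2n}$. By (6), all coefficients of $h$ below degree $n$ vanish, and the remaining one is at most $g$. Hence $f(t)^2\le1+gt^{2n}$. This contradicts Lemma 9 for $B_n$, with $\gamma=(1+g)/(1+\sigma^{2n})$. ∎

### A.6 Proof of Theorem 4

A chart with $m$ products has degree at most $2^m$, so Theorem 2 gives the lower bounds in both parts.

*(i)* It suffices to evaluate an arbitrary real polynomial of degree $2^m$ at $S$ with $m$ products. This is clear for $m\le1$. A quartic has the form $q_0(S)+S^2q_1(S)$ with $q_0$ and $q_1$ quadratic, which takes two products.

For degree eight, compute $S^2$ and $Z=S^2(S^2+S)$. Then $S^4=\mathrm{sym}(Z)$ and $S^3=\mathrm{skew}(Z)$. A third product gives $q_0(S)+S^4q_1(S)$ for any quartics $q_0$ and $q_1$.

*(ii)* Let $Q=S/2$, $X_1=Q^2$, and $Y_1=Q$. For $1\le j\le m-2$, compute
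$$
Z_j=(X_j+Y_j)X_j,\qquad X_{j+1}=\mathrm{sym}(Z_j),\qquad Y_{j+1}=Y_j+\mathrm{skew}(Z_j).
$$
Even powers of $Q$ are symmetric and odd powers are skew-symmetric. By induction, $X_j=Q^{2^j}$ and $Y_j=Q+Q^3+\dots+Q^{2^j-1}$. With $\mu=2^{m-1}+1$, the $m$-th product gives
$$
P(S)=I+2Y_{m-1}+Q(2Y_{m-1}+X_{m-1})=I+2\sum_{j=1}^{\mu-1}Q^j+Q^\mu .
$$
This is the Cayley–Neumann truncation $(I+Q)(I-Q)^{-1}(I-Q^\mu)$. The Cayley factor is orthogonal and $\mu$ is odd. Hence $P(S)^\top P(S)=I-Q^{2\mu}$, as computed by Zhao et al. (2026), and the defect is $\|Q\|_2^{2\mu}$. The determinant is positive by Lemma 7. ∎

### A.7 Proof of Proposition 6

We approximate a high power of the Cayley function $\rho(z)=(1+z)/(1-z)$. Each stage doubles the exponent, while the order of the residual nearly doubles in every round.

*Construction.* For a power of two $K\ge8$, let
$$
F_K(x)=Kx^{K-1}-(K-1)x^K,\qquad g_K(x)=\sum_{i=0}^{K-2}(i+1)x^i.
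$$
Differentiating $(1-x^K)/(1-x)$ gives
$$
1-F_K(x)=(1-x)^2g_K(x).\tag{7}
$$
Write $D-2=e_1+\dots+e_r$ with integers $e_j\ge\lceil\log_2D\rceil\ge3$, and put $K_j=2^{e_j}$. Define
$$
E_0=z^2,\qquad p_0=(1+z)^2,\qquad E_j=F_{K_j}(E_{j-1}),\qquad p_j=p_{j-1}^2\,g_{K_j}(E_{j-1}).
$$
By (7) and induction,
$$
p_j(z)=\rho(z)^{2^j}\big(1-E_j(z)\big).\tag{8}
$$
Since $E_r=O(z^2)$, the polynomial $p(z)=p_r(z/2^{r+1})$ satisfies $p(0)=p'(0)=1$.

On the imaginary axis, $|\rho|=1$ and $E_0\le0$. Each $F_K$ maps $(-\infty,0]$ into itself, because $K$ is even. Hence $|p(it)|\ge1$ for real $t$.

*Defect.* For $|x|\le1/2$ and $K\ge8$,
$$
2|F_K(x)|\le4K|x|^{K-1}\le(2|x|)^{K-1}.
$$
Let $|\theta|\le1$ and $z=i\theta/2^{r+1}$, so that $2|E_0|=\frac12(2^{-r}\theta)^2$. Induction gives $2|E_r|\le(2|E_0|)^M$, where
$$
M=\prod_{j=1}^r(K_j-1)\ge2^{D-2}\Big(1-\sum_j\frac1{K_j}\Big)\ge2^{D-2}\Big(1-\frac rD\Big)\ge2^{D-3}.
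$$
By (8),
$$
\big||p(i\theta)|^2-1\big|=\big|(1-E_r)^2-1\big|\le3|E_r|\le(2^{-r}|\theta|)^{2M}\le(2^{-r}|\theta|)^{2^{D-2}}.
$$
Lemma 7 gives the stated defect.

*Cost.* The first round computes $z^2$, which yields $E_0$ and $p_0$. In stage $j$, put $x=E_{j-1}$ and maintain
$$
x^k,\qquad x^{k-1},\qquad\Gamma_k=\sum_{i<k}x^i,\qquad H_k=\sum_{i<k}(i+1)x^i.
$$
At $k=1$ these are $x,1,1,1$. One round of four products doubles $k$:
$$
x^{2k}=x^kx^k,\qquad x^{2k-1}=x^kx^{k-1},\qquad \Gamma_{2k}=\Gamma_k+x^k\Gamma_k,\qquad H_{2k}=H_k+x^k(H_k+k\Gamma_k).
$$
After $e_j$ rounds, both $E_j$ and $g_{K_j}(x)=H_{K_j}-K_jx^{K_j-1}$ are linear combinations of known quantities.

The fifth product handles the $p_j$. In the first round of stage $j\ge2$, it forms $p_{j-1}$ from $p_{j-2}^2$ and the output of stage $j-1$. In the second round of every stage $j$, it forms $p_{j-1}^2$. A final round forms $p_r$. The total number of rounds is $1+\sum_je_j+1=D$. ∎

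### A.8 Proof of Theorem 5

Theorem 2 and (3) with $n=2^m$, together with $\sin\frac\pi{4n}\ge\frac1{2n}$, give $\delta_m^*(\tau)\ge(2^{-m-1}\tau)^{2^{m+1}}$. This is the right-hand inequality, and it holds for all $b\ge2$ and $m\ge0$.

For the left-hand inequality, we split $S$ into pieces of low rank, so that one $b\times b$ product can perform a whole round for all pieces. Fix a set $\mathcal A$ of $80$ positive integers with no nontrivial three-term arithmetic progression, for instance distinct powers of two. Let $a_*=\max\mathcal A$ and $\ell=16a_*$. Assume $b\ge\ell$, and put $\beta=\lceil b/\ell\rceil\le2b/\ell$.

*Packing.* We claim that one $b\times b$ product computes $10\ell$ independent products of $2\beta\times2\beta$ matrices. A $b\times b$ matrix contains a grid of $4a_*\times4a_*$ blocks of this size. Index the desired products by the $160a_*=10\ell$ pairs $(i,a)$ with $1\le i\le2a_*$ and $a\in\mathcal A$.

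Place the left factor of $(i,a)$ in block $(i,i+a)$ of one matrix, and its right factor in block $(i+a,i+2a)$ of another. Set all other entries to zero. Distinct pairs occupy distinct blocks. Every term in block $(i,i+2a)$ of the product comes from some $a',a''\in\mathcal A$ with $a'+a''=2a$. This forces $a'=a''=a$, so the block is the desired product.

*Splitting.* Partition the $b$ coordinates into $\ell$ sets of size at most $\beta$, with coordinate projections $\Pi_1,\dots,\Pi_\ell$. Write $\Pi_i=J_iJ_i^\top$, where the columns of $J_i\in\mathbb R^{b\times\beta}$ are coordinate vectors or zero. Let
$$
S_i=\tfrac12(S\Pi_i+\Pi_iS)=U_iV_i,\qquad
U_i=\tfrac12\begin{pmatrix}SJ_i&J_i\end{pmatrix},\qquad
V_i=\begin{pmatrix}J_i^\top\\J_i^\top S\end{pmatrix}.
$$
Each $S_i$ is skew-symmetric with $\|S_i\|_2\le\|S\|_2$, and $\sum_iS_i=S$. The matrices $U_i$ and $V_i$ are affine in $S$. With $p$ from Proposition 6, define
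$$
P(S)=p(S_1)\cdots p(S_\ell).
$$
This is a chart, and its determinant is positive by Lemma 7.

*Cost.* For a polynomial $g$, write $\tilde g(z)=(g(z)-g(0))/z$. This operation is linear, and $\widetilde{gh}=g\tilde h+h(0)\tilde g$. Carrying $\tilde g$ along with every intermediate $g$ therefore computes $\tilde p$ in $D$ rounds of at most ten products. Moreover,
$$
p(S_i)=I+U_i\,\tilde p(V_iU_i)\,V_i.
$$
After padding with zeros, the $2\beta\times2\beta$ matrices $V_iU_i$ take $\ell$ products. By the packing, all $\ell$ matrices $\tilde p(V_iU_i)$ together take $D$ products. The matrices $p(S_i)$ take $2\ell$ more, and their product takes $\ell-1$. Hence $P$ uses at most $D+4\ell$ products.

*Defect.* The identity $(XY)^\top XY-I=Y^\top(X^\top X-I)Y+(Y^\top Y-I)$ gives
$$
1+\delta(XY)\le(1+\delta(X))(1+\delta(Y)).
$$
Take $D=m-4\ell$ and $\eta=(2^{-r}\tau)^{2^{D-2}}$. For $m$ above an absolute constant, $D\ge5$ and $\ell\eta\le1$. Then $\Delta(P,\tau)\le(1+\eta)^\ell-1\le2\ell\eta$, so
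$$
\log_2\frac1{\delta_m^*(\tau)}\ge2^{m-4\ell-2}\Big(r+\log_2\frac1\tau\Big)-\log_2(2\ell).
$$
Since $\ell$ is an absolute constant and $r=(1+o(1))\,m/\log_2m$, the left-hand inequality follows.

*Number of products.* Fix $\tau$. If $m$ products achieve defect $\varepsilon$, then $\Lambda\le2^{m+1}(m+1+\log_2(1/\tau))$. Either $m\ge\log_2\Lambda$, or the bracket is $O(\log\Lambda)$. In both cases, $m\ge\log_2\Lambda-\log_2\log_2\Lambda-O(1)$.

Conversely, for a constant $C$, take
$$
m=\lceil\log_2\Lambda-\log_2\log_2\Lambda+\log_2\log_2\log_2\Lambda+C\rceil.
$$
Then $2^mm/\log_2m\ge2^{C-1}\Lambda$ for large $\Lambda$. If $c_02^{C-1}>1$, the left-hand inequality gives $\delta_m^*(\tau)<\varepsilon$. ∎
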